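# A Short Proof of the Curtain Facet Theorem for the Symmetric Quadratic Semi-Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saito proved that the curtain inequalities define facets of the symmetric quadratic semi-assignment polytope, by an eleven-step determination of coefficients. We give a short proof, valid whenever there are at least two objects and two labels. It rests on two identities obtained by exchanging the labels of two objects, and it needs no case analysis, dimension count or lifting. For completeness we also derive the dimension, the affine hull and, for at least three labels, the nonnegativity facets.

**Keywords:** quadratic semi-assignment, polytope, facets, curtain inequalities

## 1 Introduction

In the *quadratic semi-assignment problem* (QSAP), each object in $M=\{1,\dots,m\}$ receives a label from $N=\{1,\dots,n\}$, and labels may be repeated. Processor allocation [12] and hub location [11] are typical applications. Given costs $a_{ik}$, flows $f_{ij}$ and distances $d_{kl}$, the problem is

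$$
\text{min.}\quad \sum_{i\in M} a_{i\sigma_i}+\sum_{\substack{i,j\in M\\ i\ne j}} f_{ij}\,d_{\sigma_i\sigma_j}
\qquad\text{s. t.}\quad \sigma\in N^M .
$$

Billionnet and Elloumi [1] and Saito, Matuura, and Matsui [11] linearized the problem with one variable for each pair of objects and each ordered pair of labels. The resulting polytope was studied by Saito, Fujie, Matsui, and Matuura [10].

When $d_{kl}=d_{lk}$, unordered pairs of labels suffice. This leads to the polytope $\mathrm{SQSAP}_{m,n}$ of Saito [8, 9], who found its dimension, affine hull and trivial facets. His main result [8, Theorem 16] is that the *curtain inequalities* define facets of an isomorphic, full-dimensional polytope $\mathrm{SQSAP}^\star_{m,n^\star}$. These inequalities come from the work of Jünger and Kaibel on the symmetric quadratic assignment polytope [2, 4]. The *star-transformation*, which produces the full-dimensional polytope, is also theirs [2, 3].

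The only earlier proof of Saito's theorem that we know is his own. In the report [8], to which our comparisons refer, it takes eleven steps, most of which treat one class of nodes, edges or hyperedges of an auxiliary hypergraph. A lifting lemma transfers facets back to $\mathrm{SQSAP}_{m,n}$. General lifting theorems for related polytopes with ordered label pairs were given by Koster, van Hoesel, and Kolen [5] and by Pironio [7]. We do not use them.

We prove the theorem for all $m,n\ge2$, for both polytopes at once. Like Saito, we follow the standard indirect method [6] and consider an affine function that vanishes on the face. However, we compute none of its coefficients. We express its value at a vertex off the face in two ways. One expression shows that the labels of the two objects in the inequality do not matter, and the other shows that the remaining labels do not matter. So the value is constant, which is all that is needed. Linear relations among a few vertices are a familiar tool for assignment polytopes [2, 3]. Our contribution is the observation that these two relations give the whole theorem.

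Section 2 defines the polytopes, and Section 3 recalls their basic facial structure with proofs. Section 4 contains the new proof and does not depend on Section 3.

## 2 SQSAP-polytope and SQSAP\*-polytope

Throughout, $m,n\ge2$, and $K$ denotes a subset of $N$ with one or two elements. We write $[\,\cdot\,]$ for $1$ if the enclosed statement holds and $0$ otherwise. An assignment $\sigma\in N^M$ gives a vector $v(\sigma)=(x,w)$ with coordinates

$$
x_{ik}=[\sigma_i=k],\qquad w_{ij}^K=\big[\{\sigma_i,\sigma_j\}=K\big]\quad(i<j). \tag{1}
$$

We let $w_{ji}^K$ be another name for $w_{ij}^K$. In the notation of [8],

$$
w_{ij}^{\{k\}}=y_{ikjk}=x_{ik}x_{jk},\qquad
w_{ij}^{\{k,l\}}=z_{ikjl}=x_{ik}x_{jl}+x_{il}x_{jk}\quad(k<l).
$$

Put $N^\star:=N\setminus\{n\}$. Let $\pi$ be the projection that retains the coordinates $x_{ik}$ with $k\in N^\star$ and $w_{ij}^K$ with $K\subseteq N^\star$.

**Definition 1.**

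$$
\mathrm{SQSAP}_{m,n}:=\operatorname{conv}\{v(\sigma)\mid\sigma\in N^M\},\qquad
\mathrm{SQSAP}^\star_{m,n^\star}:=\pi(\mathrm{SQSAP}_{m,n}).
$$

These are the polytopes of [8]. The star-transformation there applies an affine map before $\pi$, but that map changes only coordinates that $\pi$ deletes.

## 3 Basic facial structure of $\mathrm{SQSAP}_{m,n}$

This section recovers Theorems 10, 11, 13 and 14 of [8], using the affinely independent points of [8, Proposition 6].

Let $\mathcal A$ be the affine subspace given by

$$
\sum_{k\in N}x_{ik}=1\qquad(i\in M), \tag{2}
$$

$$
x_{ik}+x_{jk}=2w_{ij}^{\{k\}}+\sum_{l\ne k}w_{ij}^{\{k,l\}}\qquad(i<j,\ k\in N). \tag{3}
$$

Every $v(\sigma)$ lies in $\mathcal A$, since both sides of (3) count the occurrences of $k$ in $(\sigma_i,\sigma_j)$. The number of coordinates retained by $\pi$ is $D:=m(n-1)+\binom m2\binom n2$.

**Theorem 2.** *Both polytopes have dimension $D$, and $\pi$ is an affine isomorphism between them. The affine hull of $\mathrm{SQSAP}_{m,n}$ is $\mathcal A$.*

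*Proof.* Take the following $D+1$ assignments, in which every unspecified label is $n$:

- the constant assignment $n$;
- for each retained $x_{ik}$, the assignment with $\sigma_i=k$;
- for each retained $w_{ij}^K$, one assignment with $\{\sigma_i,\sigma_j\}=K$.

Their images under $\pi\circ v$ are the origin, the unit vectors of the $x$-coordinates, and the unit vectors of the $w$-coordinates, each plus a vector supported on the $x$-coordinates. These are affinely independent, so both dimensions are at least $D$.

On $\mathcal A$, the retained coordinates determine the others. Indeed, (2) gives $x_{in}$, then (3) with $k\ne n$ gives $w_{ij}^{\{k,n\}}$, and (3) with $k=n$ gives $w_{ij}^{\{n\}}$. Hence $\pi$ is injective on $\mathcal A$ and $\dim\mathcal A\le D$. All the claims follow. □

**Theorem 3.** *If $n\ge3$, every inequality $w_{ij}^K\ge0$ defines a facet of $\mathrm{SQSAP}_{m,n}$.*

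*Proof.* Permuting the labels preserves the polytope, so we may assume $n\notin K$. Then $w_{ij}^K$ vanishes at exactly $D$ of the $D+1$ affinely independent vertices listed above. □

The same relabelling device appears in [7, Theorem 2].

## 4 The curtain facets

For distinct $i,j\in M$ and a nonempty proper subset $S$ of $N$, the *curtain inequality* is

$$
\gamma(x,w):=\sum_{k\in S}x_{ik}-\sum_{K\subseteq S}w_{ij}^K\ \ge\ 0. \tag{4}
$$

For $S\subseteq N^\star$, it involves only retained coordinates and is inequality (26) of [8]. We use the indirect method in the following form.

**Lemma 4.** *Let $X_0$ and $X_1$ be nonempty finite sets on which an affine function $\gamma$ equals $0$ and $1$, respectively. If every affine function vanishing on $X_0$ is constant on $X_1$, then $\gamma\ge0$ defines a facet of $\operatorname{conv}(X_0\cup X_1)$.*

*Proof.* The inequality defines the proper face $\operatorname{conv}X_0$. Fix $u\in X_1$. Every affine function vanishing on $X_0\cup\{u\}$ vanishes on $X_1$, so $X_1$ lies in the affine hull of $X_0\cup\{u\}$. Hence the face has codimension one. □

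**Theorem 5.** *Let $m,n\ge2$, let $i,j\in M$ be distinct, and let $\emptyset\ne S\subsetneq N$. Then (4) defines a facet of $\mathrm{SQSAP}_{m,n}$. If $S\subseteq N^\star$, it also defines a facet of $\mathrm{SQSAP}^\star_{m,n^\star}$.*

*Proof.* Put $T:=N\setminus S$. Write an assignment as $(k,l,\rho)$, where $k$ is the label of $i$, $l$ is the label of $j$, and $\rho$ lists the other labels, if any. At the corresponding vertex,

$$
\gamma=[k\in S]-[k\in S,\ l\in S]=[k\in S,\ l\in T].
$$

Let $\varphi$ be an affine function vanishing at the vertices with $\gamma=0$, and let $\varphi_\rho(k,l)$ be its value at $v(k,l,\rho)$. Thus

$$
\varphi_\rho(k,l)=0\quad\text{unless } k\in S \text{ and } l\in T. \tag{5}
$$

By Lemma 4, it suffices to show that $\varphi_\rho(s,t)$ is the same for all $s\in S$, $t\in T$ and $\rho$.

By (1), the coordinates $w_{ij}^K$ depend only on the set $\{k,l\}$, and every other coordinate is independent of $k$ or of $l$. Hence

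$$
\varphi_\rho(k,l)=h(k,l)+\alpha_\rho(k)+\beta_\rho(l),
$$

where $h$ is symmetric and does not depend on $\rho$. With $g_\rho:=\alpha_\rho-\beta_\rho$, this gives

$$
\varphi_\rho(k,l)-\varphi_\rho(l,k)=g_\rho(k)-g_\rho(l), \tag{6}
$$

$$
\varphi_\rho(k,l)+\varphi_\rho(l,k)-\varphi_\rho(k,k)-\varphi_\rho(l,l)=2h(k,l)-h(k,k)-h(l,l). \tag{7}
$$

By (5) and (6), $g_\rho$ is constant on $S$ and constant on $T$. For $(k,l)=(s,t)\in S\times T$, both left-hand sides reduce to $\varphi_\rho(s,t)$ by (5). So (6) shows that this value does not depend on $(s,t)$, and (7) shows that it does not depend on $\rho$, as required.

For $\mathrm{SQSAP}^\star_{m,n^\star}$, the same argument applies with $\pi\circ v$ in place of $v$, since it never requires $\varphi$ to involve a deleted coordinate. □

Taking $S=\{k\}$ gives the remaining trivial facets [8, Theorem 15].

**Corollary 6.** *For distinct $i,j\in M$ and $k\in N$, the inequality $w_{ij}^{\{k\}}\le x_{ik}$ defines a facet of $\mathrm{SQSAP}_{m,n}$.* □

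## 5 Conclusion

Saito's curtain facet theorem follows from the identities (6) and (7), which are the antisymmetric and symmetric parts of an affine function under the exchange of two labels. The argument uses symmetry only for the pair $\{i,j\}$. It therefore remains valid if the coordinates not occurring in (4) are deleted, or if we add coordinates that are arbitrary functions of $\sigma$, each independent of $\sigma_i$ or of $\sigma_j$. In particular, it covers sparse formulations that keep $w$-variables only for some pairs of objects, provided $\{i,j\}$ is among them.
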